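\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Tot}{\mathsf{Tot}}
\newcommand{\JUS}{\mathsf{JUS}}
\newcommand{\JUSp}{\mathsf{JUS}^{\mathsf{pol}}}
\newcommand{\JUT}{\mathsf{JUT}}
\newcommand{\ATm}{\mathsf{ATm}}
\newcommand{\UTm}{\mathsf{UTm}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Fm}{\mathsf{L}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\atm}{\mathsf{atm}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\ngt}{\mathsf{neg}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\ax}[1]{\ensuremath{(\mathsf{#1})}}
\newcommand{\ts}[1]{[\![#1]\!]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
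\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Complete Logic for Belief Expansion\\ in Subset Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehmann and Studer introduced a justification logic $\JUS$ for belief expansion in subset models, stated a soundness theorem for it, and left completeness open. We show that the persistence axiom of $\JUS$ is not valid, and we give a finitary system in the same language that is sound and strongly complete for subset models, for every constant specification. A variant that contains $\JUS$ is sound and strongly complete for the models in which update terms denote sets of non-normal worlds.

Both systems are $\PSPACE$-complete if the constant specification is in $\PSPACE$ and meets a well-foundedness condition. Without that condition they can be undecidable. The systems use a new inference rule, and we prove that the natural polarity-based persistence axiom cannot replace it.
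\end{abstract}

\section{Introduction}

Justification logics name the reasons for a belief in the object language. Where modal logic has $\Box F$, they have $t:F$, which says that the evidence $t$ supports~$F$. The subject began with Artemov's Logic of Proofs~\cite{Art01} and has since become a general approach to epistemic logic~\cite{AF19,KS19}.

In most semantics for these logics, a term stands for the set of formulas that it supports~\cite{Art12,Fit05,Mkr97}. In the subset models of Lehmann and Studer~\cite{Leh21,LS19}, a term stands for a set of worlds, and $t:F$ holds when $F$ is true throughout that set. Some worlds are non-normal: they assign truth values to formulas arbitrarily.

Belief change has mostly been studied for the first kind of semantics, see, e.g.,~\cite{BKRSS10,BKS14,Ren12}. Kuznets and Studer~\cite{KS13} gave a sound and complete logic of belief expansion in which the new information itself serves as evidence. There an expansion never destroys a belief. This is questionable for beliefs about one's own beliefs, which an expansion may well make false.

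For this reason, Lehmann and Studer~\cite{LS} defined belief expansion in subset models. An update $[C]$ cuts down the set denoted by the term $\up(C)$ to the worlds that satisfy~$C$. Their main theorem asserts that a system $\JUS_\CS$ is sound for this semantics. They leave completeness open, expect their axioms to be too weak, and suggest that tracking the polarity of terms might help. We know of no earlier completeness or decidability result for this semantics of updates.

In this paper, we solve the completeness problem. Our results are the following.
\begin{enumerate}
\item The soundness theorem of~\cite{LS} needs a correction, since the axiom \ax{Pers} is not valid (Lemma~\ref{l:counter}). One may either restrict the axiom or require that update terms denote sets of non-normal worlds (Theorem~\ref{t:repair}).
\item For the class of all subset models, and also for the restricted class, we give a sound and strongly complete system in the original language. The constant specification is arbitrary (Theorem~\ref{t:main}).
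\item Both systems are $\PSPACE$-complete when the constant specification is in $\PSPACE$ and is grounded in the sense of Definition~\ref{d:grounded} (Theorem~\ref{t:pspace}). For a certain polynomial-time specification, both are undecidable (Theorem~\ref{t:undec}).
\item The system $\JUS_\CS$ is incomplete. It remains so if we add the polarity axiom \ax{Pol} defined below together with all valid formulas up to any fixed width, where the width counts the evidence formulas in a Boolean normal form (Theorem~\ref{t:width}).
\end{enumerate}

The proofs split a justification formula into a modal condition on normal worlds and a syntactic condition on non-normal worlds. This parallels the analysis of explicit belief as implicit belief plus awareness by Fagin and Halpern~\cite{FH88}; see~\cite{HP11} for the relation to non-normal worlds. Our new rule is related to the rule of awareness logic by which a theorem is explicitly known once the agent is aware of it~\cite{DFVW13}. However, our language has no operator for either of the two conditions, and updates change both. The main task is to determine exactly when the syntactic condition can be inferred from other justification formulas. Our canonical model refines the one in~\cite{LS19}. It treats updates directly, as Wang and Cao~\cite{WC13} do for public announcements by a different method. The complexity proofs adapt techniques of Ladner~\cite{Lad77} and Lutz~\cite{Lut06}.

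Sections~\ref{s:syntax} and~\ref{s:semantics} contain the deductive systems and the models. Soundness and completeness are proved in Sections~\ref{s:sound} and~\ref{s:complete}. Section~\ref{s:basic} deals with necessitation and with the need for the new rule, and Section~\ref{s:complexity} with complexity. We close with some open questions.

\section{Syntax}\label{s:syntax}

We use the language of~\cite{LS}. From countably many constants $c$, variables $x$, and atomic propositions $P\in\Prop=\{P_0,P_1,\ldots\}$, we build atomic terms $a$, terms $t$, and formulas $A$ by
\begin{gather*}
a::=c\mid x\mid \up(A), \qquad t::=a\mid t\cdot_A t,\\
A::=P\mid \lnot A\mid A\to A\mid t:A\mid [A]A.
\end{gather*}
We write $\ATm$ for the set of atomic terms, $\UTm$ for the set of \emph{update terms} $\up(A)$, and $\Fm$ for the set of formulas. The other connectives are abbreviations, and the empty conjunction is $P_0\to P_0$. The letters $\rho,\sigma,\tau$ denote finite sequences of formulas, and $\epsilon$ is the empty sequence. For $\tau=C_1,\ldots,C_n$, we let $[\tau]A$ stand for $[C_1]\ldots[C_n]A$.

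The \emph{length} $\ell$ of a constant, a variable, or an atomic proposition is~$1$. Every constructor adds $1$ to the sum of the lengths of its arguments. In particular, $\ell(\up(C))=\ell(C)+1$ and $\ell(s\cdot_A t)=\ell(s)+\ell(A)+\ell(t)+1$. By $\atm(A)$ we denote the set of all atomic terms that occur anywhere in $A$, including in subscripts, updates, and update terms. Comparing lengths shows $\up(C)\notin\atm(C)$.

Throughout the paper we abbreviate
\[
Q:=P_0 \qquad\text{and}\qquad U:=\up(Q):Q.
\]

\begin{definition}[Constant Specification]
A \emph{constant specification} $\CS$ is any set of pairs $(c,A)$ of a constant and a formula. It is \emph{standard over} a set $\Lambda$ of formulas if all its members have the form
$(c,\ [\tau_1]c_1:\ldots:[\tau_n]c_n:A)$ with $n\geq0$, constants $c_i$, and $A\in\Lambda$.
\end{definition}

Let us recall the system of~\cite{LS}. The axioms of $\JUS$ are the following formulas, each prefixed with an arbitrary $[\tau]$:
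\begin{align}
&\text{propositional tautologies} \tag{$\mathsf{Taut}$}\\
&(s:(A\to B)\land t:A)\leftrightarrow (s\cdot_A t):B \tag{$\mathsf{App}$}\\
&[C]A\leftrightarrow A \quad\text{if $[C]A$ is up-independent} \tag{$\mathsf{Indep}$}\\
&[C]\lnot A\leftrightarrow\lnot[C]A \tag{$\mathsf{Funct}$}\\
&[C](A\to B)\leftrightarrow([C]A\to[C]B) \tag{$\mathsf{Norm}$}\\
&[A]\up(A):A \tag{$\mathsf{Up}$}\\
&\up(A):B\to[A]\up(A):B. \tag{$\mathsf{Pers}$}
\end{align}
Here up-independence means that $\up(D)\notin\atm(B)$ for all subformulas $[D]B$. For $\CS$ standard over these axioms, $\JUS_\CS$ adds modus ponens and the rule (AN), which yields $[\tau]c:A$ for all $(c,A)\in\CS$ and all $\tau$.

The next definition makes the suggestion about polarities precise.

\begin{definition}[Polarity]
The subsets $\pos(A)$ and $\ngt(A)$ of $\atm(A)$ are defined by induction on $\ell(A)$. For atomic $a$, we set
\[
\pos(a:F):=\{a\}\cup\pos(F),\qquad \ngt(a:F):=\ngt(F).
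\]
The remaining clauses are
\begin{gather*}
\pos(P):=\emptyset,\qquad \pos(\lnot A):=\ngt(A),\qquad \pos(A\to B):=\ngt(A)\cup\pos(B),\\
\pos([C]A):=\atm(C)\cup\pos(A),\\
\pos((s\cdot_A t):B):=\pos(s:(A\to B))\cup\pos(t:A),
\end{gather*}
and the same five clauses with $\pos$ and $\ngt$ exchanged. The system $\JUSp$ results from $\JUS$ by replacing \ax{Pers} with
\begin{equation}
[\tau](A\to[C]A)\quad\text{if }\up(C)\notin\ngt(A). \tag{$\mathsf{Pol}$}
\end{equation}
\end{definition}

Note that \ax{Pol} includes the instances of \ax{Pers} with $\up(A)\notin\ngt(B)$. For the complete systems we need two further definitions.

\begin{definition}[Evidence Formula]
Let $a\in\ATm$. A formula $X=[\tau]a:F$ is called an \emph{$a$-formula}, or an \emph{evidence formula} if $a$ is left unspecified. We say that $\tau$ \emph{hits} $a$ if $a=\up(C)$ for some member $C$ of~$\tau$. The \emph{guards} of $X$ are the formulas $[\sigma]C$ such that $a=\up(C)$ and $\sigma,C$ is an initial segment of~$\tau$. If $G_1,\ldots,G_m$ are these guards, then the \emph{body} of $X$ is
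\[
X^\circ:=G_1\to(\cdots\to(G_m\to[\tau]F)\cdots).
\]
Thus $X^\circ=[\tau]F$ if $\tau$ does not hit $a$.
\end{definition}

\begin{definition}[Covering]
A set $T$ of $a$-formulas \emph{covers} $[\tau]a:F$ if at least one of the following holds:
\begin{itemize}
\item[(C1)] $T$ contains some $[\sigma]a:F$ such that $\tau$ hits $a$ or $\sigma$ does not hit $a$;
\item[(C2)] $a=\up(F)$ and $\tau$ hits $a$;
\item[(C3)] $a=\up(C)$, and $T$ contains some $[\sigma]a:F$ as well as some $[\rho]a:C$ where $\rho$ does not hit $a$.
\end{itemize}
\end{definition}

Covering is monotone in $T$. Whenever $T$ covers $X$, so does a subset of $T$ with at most two elements.

From now on, $S$ denotes one of the two sets $\emptyset$ and $\UTm$. The terms in $S$ will be required to denote sets of non-normal worlds. So $S=\emptyset$ corresponds to the semantics of~\cite{LS}.

\begin{definition}[The System $\JUT^S_\CS$]
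Let $\CS$ be any constant specification. The axioms of $\JUT^S_\CS$ are the propositional tautologies and
\begin{align}
&[\tau]P\leftrightarrow P \quad\text{for }P\in\Prop \tag{$\mathsf{R1}$}\\
&[\tau]\lnot A\leftrightarrow\lnot[\tau]A \tag{$\mathsf{R2}$}\\
&[\tau](A\to B)\leftrightarrow([\tau]A\to[\tau]B) \tag{$\mathsf{R3}$}\\
&[\tau](s\cdot_A t):B\leftrightarrow([\tau]s:(A\to B)\land[\tau]t:A) \tag{$\mathsf{R4}$}\\
&c:A\quad\text{if }(c,A)\in\CS \tag{$\mathsf{Const}$}\\
&\textstyle\bigwedge T\to X\quad\text{if $a\in S$ and $T$ covers $X$.} \tag{$\mathsf{Sym}$}
\end{align}
The rules are modus ponens and the \emph{transfer rule}
\begin{equation}
\frac{\bigwedge_{Y\in T}Y^\circ\to X^\circ}{\bigwedge T\to X}\quad\text{if $T$ covers $X$.} \tag{$\mathsf{Tr}$}
\end{equation}
In \ax{Sym} and \ax{Tr}, $T\cup\{X\}$ is a finite set of $a$-formulas for one atomic term~$a$. We write $\Gamma\vdash^S_\CS A$ if $\bigwedge\Gamma_0\to A$ is derivable for some finite $\Gamma_0\subseteq\Gamma$.
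\end{definition}

For example, from $B\land F\to[C]F$ the transfer rule yields
\[
x:B\land x:F\to[C]x:F.
\]
So a justified belief survives an update if its truth after the update follows from the beliefs that have the same justification. Condition (C2) accounts for the belief that an update creates. Condition (C3) reflects that an update with $C$ removes no non-normal world if $\up(C)$ already justifies $C$.

\begin{definition}[Normal Form]
Given $A$, apply \ax{R1}--\ax{R4} from left to right, continuing recursively with the formulas $[\tau]\ldots$ displayed on the right and stopping at atomic propositions and evidence formulas. Each recursive step passes to shorter formulas. The result $A^\natural$ is a Boolean combination of atomic propositions and evidence formulas. Let $\ev(A)$ be the set of these evidence formulas. The \emph{width} of $A$ is $|\ev(A)|$. The \emph{rank} $\rk(A)$ is the greatest length of a member of $\ev(A)$, or $0$ if there is none.
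\end{definition}

\begin{lemma}\label{l:nf}
The formula $A\leftrightarrow A^\natural$ follows propositionally from \ax{R1}--\ax{R4}, and $\rk(A)\leq\ell(A)$. For each evidence formula $X$, we have $\rk(X^\circ)<\ell(X)$.
\end{lemma}
\begin{proof}
The first two claims follow by induction on $\ell(A)$. For the last one, observe that $[\tau]F$ and all guards of $X=[\tau]a:F$ are shorter than $X$.
\end{proof}

\section{Semantics}\label{s:semantics}

\begin{definition}[Subset Model]
A \emph{subset model} $\M=(W,W_0,V_1,V_0,E)$ consists of a set $W$ of worlds, a non-empty set $W_0\subseteq W$ of \emph{normal} worlds, and functions
\begin{gather*}
V_1:(W\setminus W_0)\times\Fm\to\{0,1\},\qquad V_0:W_0\times\Prop\to\{0,1\},\\
E:W_0\times\ATm\to\mathcal P(W).
\end{gather*}
For non-normal $\omega$, we let $\M,\omega\Vdash A$ iff $V_1(\omega,A)=1$. For normal $\omega$, truth is defined by induction on length, for all models at once. Atomic propositions are evaluated by $V_0$, the connectives are classical, and
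\begin{align*}
\M,\omega&\Vdash a:F &&\text{iff}\quad E(\omega,a)\subseteq\ts{F}_\M,\\
\M,\omega&\Vdash (s\cdot_A t):B &&\text{iff}\quad \M,\omega\Vdash s:(A\to B)\text{ and }\M,\omega\Vdash t:A,\\
\M,\omega&\Vdash [C]F &&\text{iff}\quad \M^C,\omega\Vdash F.
\end{align*}
Here $\ts{F}_\M:=\{\upsilon\in W\mid\M,\upsilon\Vdash F\}$. The model $\M^C$ results from $\M$ by replacing each set $E(\omega,\up(C))$ with $E(\omega,\up(C))\cap\ts{C}_\M$.
\end{definition}

We write $\M^\tau$ for the result of performing the updates in $\tau$ from left to right, and $E^\tau$ for its evidence function. At normal worlds, $[\tau]A$ holds in $\M$ iff $A$ holds in $\M^\tau$. Hence \ax{R1}--\ax{R4}, and thus $A\leftrightarrow A^\natural$, hold at all normal worlds.

For $\Sigma\subseteq\Fm$, we let $\mu_\Sigma$ denote a non-normal world at which exactly the formulas in $\Sigma$ are true. When we describe a model, all unspecified values of $E$ are empty and all unspecified values of $V_0$ are~$0$.

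\begin{lemma}\label{l:coin}
If $\M$ and $\M'$ differ only in the values of $E$ at terms outside $\atm(A)$, then $\ts{A}_\M=\ts{A}_{\M'}$.
\end{lemma}
\begin{proof}
We use induction on $\ell(A)$, for all models at once. Let $A=[C]B$. By I.H., $\ts{C}_\M=\ts{C}_{\M'}$. So $\M^C$ and $(\M')^C$ still agree on $\atm(B)$, and the I.H.\ applies to $B$. The other cases follow directly from the I.H.
\end{proof}

\begin{remark}
Our presentation differs from~\cite{LS} in two ways, and neither affects truth. First, in~\cite{LS} the function $E$ is also defined at non-normal worlds and at compound terms, where it is subject to an upper bound. These values are not used in the truth definition, and one can take them to be empty. Second, the update is specified there by the equation
\[
E^C(\omega,\up(C))=E(\omega,\up(C))\cap\ts{C}_{\M^C}.
\]
Since $\up(C)\notin\atm(C)$, Lemma~\ref{l:coin} shows that our $\M^C$ is its unique solution.
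\end{remark}

\begin{definition}[$(S,\CS)$-Model]
A subset model is an \emph{$(S,\CS)$-model} if for all $\omega\in W_0$,
\[
E(\omega,a)\cap W_0=\emptyset\ \text{ for }a\in S
\quad\text{and}\quad
E(\omega,c)\subseteq\ts{A}_\M\ \text{ for }(c,A)\in\CS.
\]
We write $\Gamma\models^S_\CS A$ if, in all such models, $A$ holds at every normal world that satisfies $\Gamma$. Likewise, \emph{$(S,\CS)$-validity} and \emph{$(S,\CS)$-satisfiability} refer to the normal worlds of these models.
\end{definition}

The $(\emptyset,\CS)$-models are the $\CS$-subset models of~\cite{LS}. We now separate the roles of normal and non-normal worlds. Given $a$, we say that $\tau$ \emph{removes} a non-normal world $\upsilon$ if $a=\up(C)$, $\tau$ hits $a$, and $V_1(\upsilon,C)=0$.

\begin{lemma}\label{l:eval}
An evidence formula $X=[\tau]a:F$ is true at a normal world $\omega$ of $\M$ iff it meets both of the following conditions at $\omega$:
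\begin{itemize}
\item[\textup{(N)}] $\M,\upsilon\Vdash X^\circ$ for all normal $\upsilon\in E(\omega,a)$;
\item[\textup{(H)}] $V_1(\upsilon,F)=1$ for all non-normal $\upsilon\in E(\omega,a)$ that $\tau$ does not remove.
\end{itemize}
\end{lemma}
\begin{proof}
The formula $X$ is true iff $E^\tau(\omega,a)\subseteq\ts{F}_{\M^\tau}$. The set $E^\tau(\omega,a)$ is the intersection of $E(\omega,a)$ with the sets $\ts{C}_{\M^\sigma}$, where $a=\up(C)$ and $\sigma,C$ is an initial segment of $\tau$. A normal world lies in all these sets iff it satisfies all guards in $\M$, and it lies in $\ts{F}_{\M^\tau}$ iff it satisfies $[\tau]F$ in $\M$. This gives (N). Updates do not change truth at non-normal worlds, which gives (H).
\end{proof}

The next lemma shows that covering describes exactly when (H) is forced. For a set $T$ of $a$-formulas, let
\[
N_0:=\{F\mid T\text{ covers }a:F\},\qquad N_1:=\{F\mid T\text{ covers }[C]a:F\}\ \text{ if }a=\up(C).
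\]
If $a\notin\UTm$, let $N_1:=N_0$. We put $Z(a,T):=\{\mu_{N_0},\mu_{N_1}\}$.

\begin{lemma}[Covering Lemma]\label{l:cover}
Let $T\cup\{X\}$ be a set of $a$-formulas and let $\omega$ be a normal world.
\begin{enumerate}
\item If all members of $T$ are true at $\omega$ and $T$ covers $X$, then $X$ meets \textup{(H)} at $\omega$.
\item If $E(\omega,a)\setminus W_0=Z(a,T)$, then $X$ meets \textup{(H)} at $\omega$ iff $T$ covers $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X=[\tau]a:F$.
\begin{enumerate}
\item By Lemma~\ref{l:eval}, all members of $T$ meet (H). In case (C1), every world removed by $\sigma$ is removed by $\tau$. So (H) passes from $[\sigma]a:F$ to $X$. In case (C2), $\tau$ removes all non-normal worlds that falsify $F$. In case (C3), condition (H) for $[\rho]a:C$ says that all non-normal worlds in $E(\omega,a)$ satisfy~$C$. Hence $\sigma$ removes none of them, and by (H) for $[\sigma]a:F$ they all satisfy $F$.

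\item Whether $T$ covers $X$ depends on $\tau$ only through whether $\tau$ hits $a$, and hitting can only help. Thus $N_0\subseteq N_1$. If $\tau$ does not hit $a$, then (H) says that $F\in N_0\cap N_1=N_0$, i.e., that $T$ covers $X$.

Suppose that $\tau$ hits $a=\up(C)$. By (C2), $C\in N_1$, so $\mu_{N_1}$ is not removed. If $\mu_{N_0}$ is not removed either, then $C\in N_0$. By (C1) or (C3), $T$ then contains some $[\rho]a:C$ where $\rho$ does not hit $a$. For each $B\in N_1\setminus\{C\}$, it also contains some $[\sigma]a:B$, and (C3) gives $B\in N_0$. So $N_0=N_1$ in this case. In both cases, (H) says that $F\in N_1$, i.e., that $T$ covers $X$.\qedhere
\end{enumerate}
\end{proof}

\section{Soundness}\label{s:sound}

We begin with the problem in the soundness theorem of~\cite{LS}. That paper observes that higher-order beliefs need not persist. The same happens when their justification is an update term.

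\begin{lemma}\label{l:counter}
For every $\CS$, the following instance of \ax{Pers} is not $(\emptyset,\CS)$-valid:
\[
\up(Q):\lnot U\to[Q]\up(Q):\lnot U.
\]
\end{lemma}
\begin{proof}
Let $W=W_0=\{\omega,\upsilon\}$, let $Q$ be true at $\omega$ only, and let
\[
E(\omega,\up(Q))=E(\upsilon,\up(Q))=W.
\]
All constants denote the empty set, so this is a $(\emptyset,\CS)$-model. The formula $U$ is false at both worlds. Hence $\up(Q):\lnot U$ is true at $\omega$. After the update, we have $E^Q(\omega,\up(Q))=\{\omega\}$. So $U$ is true at $\omega$ in $\M^Q$, and therefore $\up(Q):\lnot U$ is false there.
\end{proof}

The term $\up(Q)$ occurs negatively in this example. Without such occurrences, persistence does hold.

\begin{lemma}\label{l:pol}
Let $u\in\ATm$ and let $\M'$ result from $\M$ by replacing the sets $E(\omega,u)$ with subsets. If $u\notin\ngt(A)$, then $\ts{A}_\M\subseteq\ts{A}_{\M'}$. If $u\notin\pos(A)$, then $\ts{A}_{\M'}\subseteq\ts{A}_\M$.
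\end{lemma}
\begin{proof}
We use induction on $\ell(A)$, for all models at once. Only normal worlds $\omega$ matter, and only two cases are not immediate.
\begin{enumerate}
\item $A$ is $a:F$. If $u\notin\ngt(A)$ and $\M,\omega\Vdash A$, then by I.H.
\[
E'(\omega,a)\subseteq E(\omega,a)\subseteq\ts{F}_\M\subseteq\ts{F}_{\M'}.
\]
If $u\notin\pos(A)$ and $\M',\omega\Vdash A$, then $a\neq u$, and by I.H.
\[
E(\omega,a)=E'(\omega,a)\subseteq\ts{F}_{\M'}\subseteq\ts{F}_\M.
\]
\item $A$ is $[D]B$. Either assumption gives $u\notin\atm(D)$, so $\ts{D}_\M=\ts{D}_{\M'}$ by Lemma~\ref{l:coin}. Thus $(\M')^D$ results from $\M^D$ by shrinking the sets for $u$, and the I.H.\ applies to $B$.\qedhere
\end{enumerate}
\end{proof}

We obtain two corrected forms of the theorem in~\cite{LS}.

\begin{theorem}\label{t:repair}
\leavevmode
\begin{enumerate}
\item If $\CS$ is standard over the axioms of $\JUSp$, then all theorems of $\JUSp_\CS$ are $(\emptyset,\CS)$-valid.
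\item If $\CS$ is standard over the axioms of $\JUS$, then all theorems of $\JUS_\CS$ are $(\UTm,\CS)$-valid.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S=\emptyset$ in the first case and $S=\UTm$ in the second. We first show that the axioms are $(S,\emptyset)$-valid. The class of $(S,\emptyset)$-models is closed under updates, so we may ignore the prefix $[\tau]$. The axioms \ax{Taut}, \ax{App}, \ax{Funct}, and \ax{Norm} hold by the truth definition. Lemma~\ref{l:coin} gives \ax{Indep}. It also gives \ax{Up}, since $E^A(\omega,\up(A))\subseteq\ts{A}_\M=\ts{A}_{\M^A}$. Lemma~\ref{l:pol} gives \ax{Pol}. If $S=\UTm$, then \ax{Pers} holds because the update shrinks $E(\omega,\up(A))$ and does not change truth at its members.

For (AN), let $B=[\tau_1]c_1:\ldots:[\tau_n]c_n:A$ with an axiom $A$. We claim that $\ts{B}_{\M^\sigma}=\ts{B}_\M$ for all $(S,\emptyset)$-models $\M$ and all $\sigma$. Only normal worlds matter. For $n=0$, the claim holds because $A$ is valid. If $B=[\tau_1]c_1:B'$, then by I.H.\ $B$ is true at $\omega$ in $\M^\sigma$ iff $E(\omega,c_1)\subseteq\ts{B'}_\M$, which does not depend on $\sigma$. Hence for $(c,B)\in\CS$, each $(S,\CS)$-model satisfies
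\[
E^\tau(\omega,c)=E(\omega,c)\subseteq\ts{B}_\M=\ts{B}_{\M^\tau}.
\]
Finally, modus ponens preserves truth at normal worlds.
\end{proof}

For the new systems, no assumption on $\CS$ is needed.

\begin{theorem}[Soundness]\label{t:sound}
For every $\CS$, if $\Gamma\vdash^S_\CS A$, then $\Gamma\models^S_\CS A$.
\end{theorem}
\begin{proof}
Fix an $(S,\CS)$-model. We show by induction on derivations that all theorems hold at all its normal worlds. Only \ax{Sym} and \ax{Tr} remain to be considered. Suppose that $T$ covers the $a$-formula $X$ and that $\bigwedge T$ is true at a normal world~$\omega$. By Lemma~\ref{l:cover}, $X$ meets (H) at $\omega$.

In the case of \ax{Sym}, we have $a\in S$, so (N) is vacuous. In the case of \ax{Tr}, every normal $\upsilon\in E(\omega,a)$ satisfies $Y^\circ$ for all $Y\in T$, by Lemma~\ref{l:eval}. By I.H., $\upsilon$ satisfies the premise of the rule, and hence $X^\circ$. So (N) holds in both cases, and $X$ is true at $\omega$.
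\end{proof}

\section{Completeness}\label{s:complete}

Completeness cannot be obtained by eliminating updates. Consider two models with a single normal world $\omega$, where $E(\omega,\up(Q))$ is $\{\mu_\emptyset\}$ and $\{\mu_\emptyset,\mu_{\{Q\}}\}$, respectively. They agree at $\omega$ on all formulas $a:F$, and hence on all formulas without update operators. Yet $[Q]\up(Q):P_1$ is true only in the first. We therefore build a canonical model for the full language.

Fix $S$ and $\CS$. A set $\Gamma$ is \emph{consistent} if $\Gamma\not\vdash^S_\CS\bot$. By the usual propositional arguments, every consistent set has a maximal consistent extension, and maximal consistent sets contain all theorems and respect the Boolean connectives. Such sets exist by Theorem~\ref{t:sound}, since any model with only empty evidence sets is an $(S,\CS)$-model.

\begin{definition}[Canonical Model]
The normal worlds of the canonical model $\M$ are the maximal consistent sets. Its non-normal worlds are new objects $\mu_\Sigma$, one for each $\Sigma\subseteq\Fm$. We let $V_0(\Gamma,P)=1$ iff $P\in\Gamma$. Let $\Gamma_a$ be the set of $a$-formulas in $\Gamma$. We put
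\[
E(\Gamma,a):=
\begin{cases}
Z(a,\Gamma_a) & \text{if }a\in S,\\
Z(a,\Gamma_a)\cup\{\Delta\in W_0\mid Y^\circ\in\Delta\text{ for all }Y\in\Gamma_a\} & \text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{lemma}[Truth Lemma]\label{l:truth}
For all formulas $A$ and all $\Gamma\in W_0$,
\[
\M,\Gamma\Vdash A\quad\text{iff}\quad A\in\Gamma.
\]
\end{lemma}
\begin{proof}
We use induction on $\rk(A)$. The formula $A\leftrightarrow A^\natural$ is both derivable and true at all normal worlds, and the claim is clear for atomic propositions. So it suffices to consider an $a$-formula $X\in\ev(A)$. By Lemma~\ref{l:nf}, the I.H.\ applies to $X^\circ$. By Lemma~\ref{l:cover}, $X$ meets (H) at $\Gamma$ iff $\Gamma_a$ covers $X$.

Suppose $X\in\Gamma$. Then $\Gamma_a$ covers $X$ by (C1), which gives (H). Each normal $\Delta\in E(\Gamma,a)$ contains $X^\circ$, so the I.H.\ gives (N). Hence $\M,\Gamma\Vdash X$.

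Suppose $X\notin\Gamma$. If $\Gamma_a$ does not cover $X$, then (H) fails and we are done. Otherwise, some finite subset of $\Gamma_a$ covers $X$, and thus $a\notin S$ by \ax{Sym}. We claim that
\begin{equation}\label{e:succ}
\{Y^\circ\mid Y\in\Gamma_a\}\cup\{\lnot X^\circ\}
\end{equation}
is consistent. If not, $\bigwedge_{Y\in T}Y^\circ\to X^\circ$ is derivable for some finite $T\subseteq\Gamma_a$. After enlarging $T$, we may assume that it covers $X$. Then \ax{Tr} yields $\bigwedge T\to X$, so $X\in\Gamma$, a contradiction.

Let $\Delta$ be a maximal consistent extension of~\eqref{e:succ}. Then $\Delta\in E(\Gamma,a)$, and by I.H.\ $X^\circ$ is false at $\Delta$. So (N) fails, and $\M,\Gamma\not\Vdash X$.
\end{proof}

\begin{theorem}[Soundness and Strong Completeness]\label{t:main}
Let $S\in\{\emptyset,\UTm\}$ and let $\CS$ be any constant specification. For all $\Gamma\subseteq\Fm$ and $A\in\Fm$,
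\[
\Gamma\vdash^S_\CS A\quad\text{iff}\quad\Gamma\models^S_\CS A.
\]
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{t:sound}. For the other, note that the canonical model is an $(S,\CS)$-model. The condition for $S$ holds by construction, and the one for $\CS$ follows from \ax{Const} and Lemma~\ref{l:truth}. If $\Gamma\not\vdash^S_\CS A$, then $\Gamma\cup\{\lnot A\}$ has a maximal consistent extension. By Lemma~\ref{l:truth}, this normal world satisfies $\Gamma$ and falsifies $A$.
\end{proof}

Together with Theorem~\ref{t:repair}, this gives the following.

\begin{corollary}
If $\CS$ is standard over the axioms of $\JUSp$, then $\JUT^\emptyset_\CS$ proves all theorems of $\JUSp_\CS$. If $\CS$ is standard over the axioms of $\JUS$, then $\JUT^{\UTm}_\CS$ proves all theorems of $\JUS_\CS$.
\end{corollary}

\begin{remark}\label{r:global}
We may add an arbitrary set $\Lambda$ of formulas as axioms. The resulting system is sound and strongly complete for the $(S,\CS)$-models in which $\Lambda$ holds at all normal worlds. Indeed, we proved soundness one model at a time, and the Truth Lemma for the extended system makes $\Lambda$ true at all normal worlds of its canonical model. In particular, $\JUT^\emptyset_\CS$ plus \ax{Pers} axiomatizes the class of all $\CS$-subset models that validate \ax{Pers}.
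\end{remark}

\section{Basic Properties}\label{s:basic}

We first consider necessitation. Here we ask that constants only justify what has been established before.

\begin{definition}[Grounded Specification]\label{d:grounded}
A constant specification is \emph{$S$-grounded} if it is the union of a chain $\emptyset=\CS_0\subseteq\CS_1\subseteq\cdots$ such that $(c,A)\in\CS_{n+1}$ implies $\vdash^S_{\CS_n}A$.
\end{definition}

\begin{lemma}\label{l:grounded}
Let $\CS$ be $S$-grounded.
\begin{enumerate}
\item An $(S,\emptyset)$-model is an $(S,\CS)$-model iff $V_1(\upsilon,A)=1$ for all $(c,A)\in\CS$, $\omega\in W_0$, and $\upsilon\in E(\omega,c)\setminus W_0$.
\item If $\vdash^S_\CS A$, then $\vdash^S_\CS[C]A$.
\end{enumerate}
\end{lemma}
\begin{proof}
The condition in the first claim is clearly necessary. Assume that it holds. We show by induction that the model is an $(S,\CS_n)$-model for each $n$. Let $(c,A)\in\CS_{n+1}$. By I.H.\ and soundness, $A$ is true at all normal worlds. By assumption, it is true at the non-normal members of $E(\omega,c)$. So $E(\omega,c)\subseteq\ts{A}_\M$.

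Updates preserve this condition. Hence the class of $(S,\CS)$-models is closed under updates, and the second claim follows from Theorem~\ref{t:main}.
\end{proof}

The usual downward closed specifications are grounded.

\begin{lemma}
Suppose that for each $(c,A)\in\CS$, either $A$ is $(S,\emptyset)$-valid or $A=[\tau]d:B$ with $(d,B)\in\CS$. Then $\CS$ is $S$-grounded.
\end{lemma}
\begin{proof}
Let $\CS_n:=\{(c,A)\in\CS\mid\ell(A)\leq n\}$. We show by induction on $n$ that $(c,A)\in\CS_{n+1}$ implies $\vdash^S_{\CS_n}A$. If $A$ is $(S,\emptyset)$-valid, this follows from completeness. Otherwise, $A=[\tau]d:B$ with $(d,B)\in\CS_n$. By I.H., $\CS_n$ is $S$-grounded. So \ax{Const} and Lemma~\ref{l:grounded} yield $\vdash^S_{\CS_n}A$.
\end{proof}

The usual proof of constructive necessitation does not cover the rule \ax{Tr}. There is, however, a grounded specification under which every theorem has a justification. Let
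\[
\Tot_0:=\emptyset,\qquad \Tot_{n+1}:=\{(c,A)\mid{}\vdash^S_{\Tot_n}A\},\qquad \Tot^S:=\bigcup_n\Tot_n.
\]
By induction, the chain is increasing, so $\Tot^S$ is $S$-grounded. Since derivations are finite, we have for each constant $c$ that
\begin{equation}\label{e:tot}
(c,A)\in\Tot^S\quad\text{iff}\quad\vdash^S_{\Tot^S}A.
\end{equation}
Thus $c:A$ is derivable in this system whenever $A$ is.

Next we show that \ax{Tr} can be replaced neither by \ax{Pol} nor by axioms of bounded width, nor by both together.

\begin{theorem}\label{t:width}
For all $S\in\{\emptyset,\UTm\}$, all $\CS$, and all $k\geq0$, there is a formula that is true at all normal worlds of all subset models but is not derivable by modus ponens from the union of the following sets:
\begin{enumerate}
\item the axioms of $\JUS$, $\JUSp$, and $\JUT^S_\CS$;
\item all formulas $[\tau]c:A$ where $c$ is a constant;
\item all $(S,\CS)$-valid formulas of width at most $k$.
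\end{enumerate}
In particular, $\JUS_\CS$ and $\JUSp_\CS$ are incomplete.
\end{theorem}
\begin{proof}
Let $n:=k+1$, let $x$ be a variable, and put
\[
G:=U\to(P_1\land\dots\land P_n),\qquad
D:=(x:P_1\land\dots\land x:P_n\land x:G)\to[Q]x:G.
\]
From \ax{R1}--\ax{R3} we get $P_1\land\dots\land P_n\land G\to[Q]G$. So $D$ is derivable in $\JUT^\emptyset_\emptyset$ by \ax{Tr}, and hence true at all normal worlds.

We define a Boolean valuation $v$. Atomic propositions are false, $a$-formulas with $a\neq x$ are true, and
\[
v([\tau]x:F)=1\quad\text{iff}\quad F\in\{P_1,\ldots,P_n\},\text{ or $F=G$ and $Q$ is not in $\tau$}.
\]
We extend it by $v(A):=v(A^\natural)$. Modus ponens preserves truth under $v$, and $v(D)=0$. It remains to show that all the listed formulas are true under $v$.

For the second set this is clear. For the third, consider for $1\leq i\leq n$ the model $\M_i$ with normal worlds $\omega,\upsilon$ and
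\[
E(\omega,x):=\{\upsilon,\mu_{\{P_1,\ldots,P_n,G\}}\},\qquad E(\upsilon,\up(Q)):=\{\mu_\emptyset\},
\]
where $\upsilon$ satisfies all of $P_1,\ldots,P_n$ except $P_i$. This is an $(S,\CS)$-model. At $\upsilon$, the formula $[\tau]U$ holds iff $Q$ is in $\tau$, so $[\tau]G$ holds iff $Q$ is not in $\tau$. Hence truth at $\omega$ agrees with $v$ on all atomic propositions and on all evidence formulas except those of the form $[\tau]x:P_i$. If $A$ has width at most $k$, then for some $i$ the set $\ev(A)$ contains no formula of that form. If $A$ is also valid, then $\M_i,\omega\Vdash A$, and thus $v(A)=1$.

We turn to the first set. The axioms \ax{Up}, \ax{Pers}, \ax{Const}, and \ax{Sym} are true under $v$ because all $a$-formulas with $a\neq x$ are. All other axioms except \ax{Indep} and \ax{Pol} have tautologies as normal forms. These last two follow from the claim that, for all $\tau$ and $\sigma$,
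\begin{align*}
\up(C)\notin\ngt(A)\quad&\text{implies}\quad v([\tau][\sigma]A)\leq v([\tau][C][\sigma]A),\\
\up(C)\notin\pos(A)\quad&\text{implies}\quad v([\tau][\sigma]A)\geq v([\tau][C][\sigma]A).
\end{align*}
We prove it by induction on $\ell(A)$. If $A=a:F$, the two values agree unless $C=Q$ and $A=x:G$. In that case $\up(C)\in\ngt(A)$ and the value on the right is $0$, so both implications hold. If $A=[B]A'$, we append $B$ to $\sigma$ and use the I.H.\ for~$A'$. The remaining cases follow from the I.H.\ because $v$ respects \ax{R1}--\ax{R4}.
\end{proof}

\begin{remark}
The formula $x:G\to[Q]x:G$ fails in $\M_1$, which is a $(\UTm,\CS)$-model. So higher-order beliefs need not persist in either of our systems, as intended in~\cite{LS}.
\end{remark}

\section{Complexity}\label{s:complexity}

Our decision procedure rests on a finite version of the Truth Lemma. An \emph{assignment for $A$} gives truth values to the atomic propositions and evidence formulas from which $A^\natural$ is built, in such a way that $A^\natural$ becomes true. Given an assignment, let $T_a$ be the set of true $a$-formulas in $\ev(A)$. We call a false $a$-formula $X\in\ev(A)$ \emph{critical} if it is covered by
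\[
T_a^+:=T_a\cup\{a:F\mid(a,F)\in\CS\}.
\]
For $X=[\tau]a:F$, this just means that $T_a$ covers $X$ or $(a,F)\in\CS$. We put
\[
A_X:=\bigwedge_{Y\in T_a}Y^\circ\land\lnot X^\circ.
\]
By Lemma~\ref{l:nf}, $\rk(A_X)<\rk(A)$.

\begin{lemma}\label{l:local}
Let $\CS$ be $S$-grounded. A formula $A$ is $(S,\CS)$-satisfiable iff there is an assignment for $A$ such that, for every $a$ and every critical $a$-formula $X$, we have that $a\notin S$ and $A_X$ is $(S,\CS)$-satisfiable. In that case, $A$ is satisfiable in an $(S,\CS)$-model with finitely many worlds.
\end{lemma}
\begin{proof}
Suppose that $A$ is true at a normal world $\omega$ of an $(S,\CS)$-model, and take the assignment given by truth at $\omega$. Let $X$ be a critical $a$-formula. All members of $T_a^+$ are true at $\omega$, so $X$ meets (H) by Lemma~\ref{l:cover}. Since $X$ is false, some normal $\upsilon\in E(\omega,a)$ falsifies $X^\circ$. Hence $a\notin S$, and $\upsilon$ satisfies $A_X$ by Lemma~\ref{l:eval}.

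Conversely, let such an assignment be given. For each critical $X$, choose an $(S,\CS)$-model with a normal world $\upsilon_X$ that satisfies $A_X$. Take the disjoint union of these models and add a normal world $\omega$ whose atomic propositions follow the assignment. For each $a$ such that $\ev(A)$ contains an $a$-formula, add fresh copies of the worlds in $Z(a,T_a^+)$ and let
\[
E(\omega,a):=Z(a,T_a^+)\cup\{\upsilon_X\mid X\text{ is a critical $a$-formula}\}.
\]
Truth at the old worlds is unchanged, by Lemma~\ref{l:eval} and induction on the rank. There are no critical $a$-formulas for $a\in S$, so we have an $(S,\emptyset)$-model. If $(c,F)\in\CS$, then the worlds in $Z(c,T_c^+)$ satisfy $F$. So we have an $(S,\CS)$-model by Lemma~\ref{l:grounded}.

Now apply Lemmas~\ref{l:eval} and~\ref{l:cover} at $\omega$. Each $Y\in T_a$ meets (H) because $T_a^+$ covers it, and it meets (N) by the choice of the $\upsilon_X$. A false formula $X\in\ev(A)$ violates (N) if it is critical and (H) otherwise. Thus truth at $\omega$ agrees with the assignment, and $A$ holds at $\omega$.

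Finally, by induction on the rank, we may choose finite models for the $A_X$. The constructed model is then finite.
\end{proof}

To bound the size of the formulas in this recursion, we pair each subformula with the sequence of updates above it, as in~\cite{Lut06}.

\begin{lemma}\label{l:closure}
For each formula $A$, there is a set $K$ of at most $\ell(A)$ evidence formulas, each of length at most $\ell(A)$, such that $\ev(A)\subseteq K$ and $\ev(X^\circ)\subseteq K$ for all $X\in K$.
\end{lemma}
\begin{proof}
Define $K(\tau,B)$ by induction on $\ell(B)$:
\begin{align*}
K(\tau,P)&:=\emptyset,\\
K(\tau,\lnot F)&:=K(\tau,F),\\
K(\tau,D\to F)&:=K(\tau,D)\cup K(\tau,F),\\
K(\tau,[C]F)&:=K(\tau,C)\cup K((\tau,C),F),\\
K(\tau,a:F)&:=\{[\tau]a:F\}\cup K(\tau,F),\\
K(\tau,(s\cdot_D r):F)&:=K(\tau,s:(D\to F))\cup K(\tau,r:D).
\end{align*}
A direct induction shows that $\ev([\tau]B)\subseteq K(\tau,B)$ and that the members of $K(\tau,B)$ have length at most $\ell([\tau]B)$.

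Next we show by induction on $\ell(B)$ that $|K(\tau,B)|\leq\ell(B)$ and that, if $B=t:F$,
\[
|K(\tau,t:F)\setminus K(\tau,F)|\leq\ell(t).
\]
For $B=t:F$, the first bound follows from the second and the I.H.\ for $F$. The only case that is not immediate is the second bound for $t=s\cdot_D r$. By I.H., $K(\tau,t:F)$ has at most $\ell(s)+\ell(r)$ elements outside $K(\tau,D)\cup K(\tau,F)$, and $|K(\tau,D)|\leq\ell(D)$. This gives the bound.

Finally, let $K^*(\tau)$ be the union of the sets $K(\sigma,C)$ over all initial segments $\sigma,C$ of $\tau$. We show by induction on $\ell(B)$ that
\[
X\in K(\tau,B)\quad\text{implies}\quad\ev(X^\circ)\subseteq K(\tau,B)\cup K^*(\tau).
\]
If $B=a:F$ and $X=[\tau]a:F$, then $\ev([\tau]F)\subseteq K(\tau,F)$, and each guard $[\sigma]C$ has $\ev([\sigma]C)\subseteq K(\sigma,C)\subseteq K^*(\tau)$. If $B=[C]F$, we use the I.H.\ and $K^*((\tau,C))=K^*(\tau)\cup K(\tau,C)$. All other cases follow directly from the I.H.

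Since $K^*(\epsilon)=\emptyset$, the set $K:=K(\epsilon,A)$ is as required.
\end{proof}

For the lower bound, we show that a single update lets us express modal diamonds applied to literals. This suffices for Ladner's encoding~\cite{Lad77}.

\begin{lemma}\label{l:hard}
For every $\CS$, $(S,\CS)$-satisfiability is $\PSPACE$-hard.
\end{lemma}
\begin{proof}
Fix a variable $x$. For formulas $B$ and propositional literals $L$, put
\[
\Box B:=x:B,\qquad \Diamond L:=x:(U\to\lnot L)\land\lnot[Q]x:(U\to\lnot L).
\]
Call the normal members of $E(\omega,x)$ the \emph{successors} of a normal world $\omega$. If $\Box B$ holds at $\omega$, then $B$ holds at all successors. If $\Diamond L$ holds at $\omega$, then $L$ holds at some successor. Indeed, condition (H) is the same for the two evidence formulas in $\Diamond L$. So the second one violates (N), i.e., some successor falsifies $[Q](U\to\lnot L)$, and this successor satisfies $L$.

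Truth of quantified Boolean formulas $\Theta=\mathsf Q_1P_1\ldots\mathsf Q_nP_n\,\theta$, where $\theta$ is propositional in $P_1,\ldots,P_n$, is $\PSPACE$-complete~\cite{SM73}. Let $B_i$ be $\Diamond P_i\land\Diamond\lnot P_i$ if $\mathsf Q_i=\forall$, and $\Diamond P_i\lor\Diamond\lnot P_i$ otherwise. The formula
\[
A_\Theta:=\Box^n\theta\land\bigwedge_{i=0}^{n-1}\Box^i\Bigl(B_{i+1}\land\bigwedge_{j=1}^{i}\bigl((P_j\to\Box P_j)\land(\lnot P_j\to\Box\lnot P_j)\bigr)\Bigr)
\]
can be computed in polynomial time.

Suppose that $A_\Theta$ holds at a normal world $\omega$, and let $\upsilon$ be reached from $\omega$ in $i$ successor steps. If $i=n$, then $\upsilon$ satisfies $\theta$. If $i<n$, then its successors keep its values of $P_1,\ldots,P_i$ and realize both values, or at least one value, of $P_{i+1}$, according to $\mathsf Q_{i+1}$. By downward induction on $i$, the values of $P_1,\ldots,P_i$ at $\upsilon$ therefore satisfy $\mathsf Q_{i+1}P_{i+1}\ldots\mathsf Q_nP_n\,\theta$. So $\Theta$ is true.

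Suppose that $\Theta$ is true. Then there is a non-empty tree $W_0$ of binary words of length at most $n$ such that each word of length $i<n$ has two children if $\mathsf Q_{i+1}=\forall$ and one child otherwise, and all words of length $n$ satisfy $\theta$. Let $P_j$ hold at $\omega\in W_0$ iff $\omega$ has a $j$th letter and this letter is $1$. Let $E(\omega,x)$ be the set of children of $\omega$, and let $E(\omega,\up(Q)):=\{\mu_\emptyset\}$. This is an $(S,\CS)$-model. At all normal worlds, $U$ is false and $[Q]U$ is true. Hence $\Box B$ and $\Diamond L$ have their usual modal meaning on the tree, and $A_\Theta$ holds at the root.
\end{proof}

\begin{theorem}\label{t:pspace}
Let $S\in\{\emptyset,\UTm\}$ and let $\CS$ be $S$-grounded and decidable in polynomial space. Then derivability in $\JUT^S_\CS$ is $\PSPACE$-complete. This applies in particular to $\CS=\emptyset$ and to $\CS=\Tot^S$.
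\end{theorem}
\begin{proof}
By Theorem~\ref{t:main} and Lemma~\ref{l:hard}, it suffices to decide satisfiability in polynomial space. Given $A$, we run through all assignments and test the condition of Lemma~\ref{l:local} recursively, reusing space. The rank decreases in each call, so the recursion depth is at most $\ell(A)$. All evidence formulas that receive truth values belong to the set $K$ of Lemma~\ref{l:closure}. Hence the argument of each recursive call is a conjunction of at most $\ell(A)$ possibly negated bodies of members of~$K$, and it has polynomial size. Its normal form can be traversed in polynomial space, since each step passes to shorter formulas. To see whether $[\tau]a:F$ is critical, we check (C1)--(C3) and, if $a$ is a constant, ask whether $(a,F)\in\CS$. So polynomial space suffices.

It remains to see that $\Tot^S$ is decidable in polynomial space. By~\eqref{e:tot} and Theorem~\ref{t:main}, $(c,F)\in\Tot^S$ iff $\lnot F$ is not $(S,\Tot^S)$-satisfiable. So the procedure can answer its own questions about $\Tot^S$ by a new run on $\lnot F$. A question asked during the run on $A$ comes from some $[\tau]c:F\in K$, and thus $\ell(\lnot F)<\ell(A)$. Therefore at most $\ell(A)$ runs are nested, and each uses polynomial space.
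\end{proof}

Groundedness cannot be dropped. Kuznets~\cite{Kuz05} showed that a decidable constant specification can make the Logic of Proofs undecidable. Here the same effect arises from update prefixes.

\begin{theorem}\label{t:undec}
There is a polynomial-time decidable $\CS$, standard over the propositional tautologies, such that $\JUT^S_\CS$ is undecidable for both choices of $S$.
\end{theorem}
\begin{proof}
Fix distinct constants $c,d$ and let $A_e:=P_e\to P_e$. Let $\CS$ consist of the pairs $(c,[\tau]d:A_e)$ such that the Turing machine with code $e$ halts on the empty input within as many steps as $\tau$ has members. This set is decidable in polynomial time. By Theorem~\ref{t:main}, it suffices to show that
\[
H_e:=c:(U\to d:A_e)\to[Q]c:(U\to d:A_e)
\]
is $(S,\CS)$-valid iff machine $e$ halts.

Suppose that it halts and that the antecedent of $H_e$ holds at a normal world $\omega$ of an $(S,\CS)$-model. Then the consequent meets (H). For some $\tau$, each normal $\upsilon\in E(\omega,c)$ satisfies $[\tau]d:A_e$. Updates change neither $E(\upsilon,d)$ nor the truth set of $A_e$. Hence $\upsilon$ satisfies $[Q]d:A_e$, and the consequent meets (N) as well.

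Suppose that machine $e$ does not halt. Take normal worlds $\omega,\upsilon$ with
\[
E(\omega,c):=\{\upsilon\},\qquad E(\upsilon,d):=\{\mu_{\Fm\setminus\{A_e\}}\},\qquad E(\upsilon,\up(Q)):=\{\mu_\emptyset\}.
\]
Since $\upsilon$ satisfies $[\tau]d:A_{e'}$ for all $e'\neq e$, this is an $(S,\CS)$-model. At $\upsilon$, the formula $U\to d:A_e$ is true before the update with $Q$ and false afterwards. So $H_e$ fails at $\omega$.
\end{proof}

\section{Conclusion}

Belief expansion in subset models has a sound and strongly complete axiomatization in its original language. The axiom \ax{Pers} of $\JUS$ is not valid in general, but it can be kept if update terms denote sets of non-normal worlds. In both settings, completeness rests on the transfer rule, and the logic is $\PSPACE$-complete for grounded constant specifications in $\PSPACE$.

We have not determined whether the logic of all models that validate \ax{Pers}, axiomatized in Remark~\ref{r:global}, is decidable. It would also be interesting to find covering conditions for languages with sum and proof checker, where the sets denoted by different terms constrain each other.

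\end{document}
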